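# Asymptotic minimum weight of clamped plates with slope and deflection constraints

Claude

*Autonomous unpublished manuscript*

A clamped Kirchhoff plate is to be made as light as possible under bounds on its thickness, on the slope of the thickness and on the deflection at every point. For a convex plate and any nonzero load given by a measure, we determine the leading term of the minimum weight in the limit of light loads, when the two thickness bounds become negligible. First we bound the weight from below by a branched grillage problem, whose cost is given by a cell formula and is homogeneous of degree 2/3 in the moments. Next we show that hinges of negligible weight can produce, in the limit, any continuous deflection that vanishes on the boundary and on which the load does positive work. It follows that the pointwise constraint costs asymptotically no more than the compliance bound it implies, and that optimal plates concentrate on rectifiable networks of ribs. Finally we prove that, for a uniform load, removing part of the load from these plates can multiply their deflection by an arbitrarily large factor.

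## 1. Setting of the problems

### 1.1. Plate

Let $\Omega\subset R^2$ be open, bounded and convex. The load $f$ is a nonzero element of $M(\Omega)=C_0(\Omega)'$, with total variation $\|f\|$. Given the Young's modulus $E>0$ and the Poisson's coefficient $\nu\in[0,1/2)$, put

$$D_0=\frac{E}{12(1-\nu^2)},\qquad Q(\kappa,\kappa')=\nu\operatorname{tr}\kappa\operatorname{tr}\kappa'+(1-\nu)\,\kappa:\kappa' .$$

We write $Q(\kappa)=Q(\kappa,\kappa)$ and $Q^*(M)=\sup_\kappa\{2M:\kappa-Q(\kappa)\}$. The deflection $y_u\in H^2_0(\Omega)$ of the plate of thickness $u$ is defined by

$$\int_\Omega D_0u^3Q(D^2y_u,D^2\phi)\,dx=\langle f,\phi\rangle\qquad\forall\phi\in H_0^2(\Omega).$$

For positive $a,b,c,\delta$, the design problem is

$$(P_\delta)\quad\begin{cases}\min J(u)=\int_\Omega u\,dx\\ a\le u\le b,\quad|\nabla u|\le c,\quad |y_u(x)|\le\delta\ \text{ in }\overline\Omega .\end{cases}$$

Casas [6] proved that $(P_\delta)$ has a solution whenever it has an admissible point. He also derived optimality conditions and, under a Slater condition, the convergence of a finite element scheme. The slope constraint was used by Niordson [15], after Cheng and Olhoff [8] had observed that computed optimal plates develop ribs. To our knowledge, neither the size of $\min(P_\delta)$ nor the formation of ribs had been established. We study both questions along any sequence of parameters such that

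$$\varepsilon:=(D_0c^3\delta)^{-1/4}\to0,\qquad \frac a{c\varepsilon^2}\to0,\qquad\frac b{c\varepsilon}\to\infty ,\tag{1.1}$$

with $\Omega,\nu,f$ fixed. For instance, $b,c,D_0$ may be fixed while $\delta\to\infty$ and $a\sqrt\delta\to0$. By linearity, this amounts to keeping $\delta$ fixed and letting the load tend to zero.

### 1.2. Grillage

Let $x^\perp=(-x_2,x_1)$, and let $m\odot t$ be the symmetric part of $m\otimes t$. For a vector field $v$, let $\mathcal Mv$ be the cofactor matrix of $(\nabla v+\nabla v^T)/2$. Then

$$\operatorname{div}\operatorname{div}\mathcal Mv=0,\qquad \mathcal Mv\,\xi^\perp\cdot\xi^\perp=\partial_\xi(v\cdot\xi).\tag{1.2}$$

The kernel of $\mathcal M$ consists of the *rigid motions* $v_0+qx^\perp$. If $v$ jumps by $m^\perp$ when a line of direction $t$ is crossed in the sense of $t^\perp$, this jump contributes $m\odot t\,\mathcal H^1$ to $\mathcal Mv$.

Given $m\in R^2$ and a unit vector $t$, rotate the axes so that $t=(1,0)$. A *rib* for $(m,t)$ is a pair $(w,v)$ on $R^2$, periodic in $x_1$ with some period $L$, such that

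- $w\ge0$, $|\nabla w|\le1$, and $w=0$ for large $|x_2|$;
- $v\in H^1_{loc}$, $v=0$ for large $-x_2$, and $v=m^\perp$ for large $x_2$.

Its mean area and mean compliance are, with the convention $0/0=0$,

$$A=\frac1L\int_{(0,L)\times R}w\,dx,\qquad S=\frac1L\int_{(0,L)\times R}\frac{Q^*(\mathcal Mv)}{w^3}\,dx .$$

We define $\psi(m,t)=\inf(A^2S)^{1/3}$, the infimum being taken over all ribs. This function depends only on $\nu$.

A *grillage* $G$ is a finite family of oriented segments $e$, with unit tangents $t_e$ and moments of the form $m_e(x)=m_e^0-q_ex$, where $q_e\in R$ is the shear force. Reversing a segment changes the sign of its moment, and moments are added where segments overlap. We say that $G$ *carries* a finite combination $g$ of Dirac measures if

$$\sum_e\int_em_e\cdot D^2\phi\,t_e\,ds=\langle g,\phi\rangle\tag{1.3}$$

for all smooth $\phi$ supported in some neighbourhood of $\overline\Omega$. The integral over $e$ is the increment of $m_e\cdot\nabla\phi+q_e\phi$ along $e$, so (1.3) expresses the balance of forces and moments at the vertices. We set

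$$\Psi(G)=\sum_e\int_e\psi(m_e,t_e)\,ds,\qquad\mathcal B(f)=\inf\liminf_{k\to\infty}\Psi(G_k).$$

The infimum is over all sequences in which $G_k$ carries $g_k$, $\|g_k\|\le\|f\|$ and $g_k\to f$ weakly* in $M(R^2)$. Our main result, Theorem 3, states that under (1.1)

$$\min(P_\delta)\sim\frac{\mathcal B(f)^{3/2}}{\sqrt{D_0\,c\,\delta\,\|f\|}},\qquad0<\mathcal B(f)<\infty .\tag{1.4}$$

The earlier results on light structures that we know concern the compliance, and their limit costs are homogeneous of degree one in the stress. See Babadjian, Iurlano and Rindler [3] and Andreakis, Iurlano and Rindler [2] for elastic bodies, and Rozvany [17], Bouchitté and Fragalà [5] and Bołbotowski and Bouchitté [4] for plates and grillages. Here the slope constraint gives a cost of degree 2/3, so that $\mathcal B$ is a second order analogue of branched transport, Xia [18]. Concave line energies have been obtained from diffuse models by Oudet and Santambrogio [16] and, in scalar fracture, by Conti, Focardi and Iurlano [9]. Damage models with a slope constraint were studied by Dal Maso and Iurlano [11].

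To pass from the compliance to a pointwise constraint we use soft modes, which change the deformation at almost no cost in energy. For composites this idea is found in Milton and Camar-Eddine [14]. We have to realize it with a single Lipschitz thickness, and in the uniform norm.

Section 2 contains preliminary estimates. The lower bound is proved in Section 3 and the plates that attain it are built in Section 4. The consequences for $(P_\delta)$ are drawn in Section 5.

## 2. Scaling and preliminary estimates

Put $u=c\varepsilon w$ and $y=y_u/\delta$. Then $J(u)=(D_0c\delta)^{-1/2}W(w)$ and the state equation becomes $\mathcal E_w(y,\phi)=\langle f,\phi\rangle$, where

$$W(w)=\frac1\varepsilon\int w\,dx,\qquad\mathcal E_w(y,\phi)=\frac1\varepsilon\int w^3Q(D^2y,D^2\phi)\,dx .$$

The constraints are $|y|\le1$ and

$$a_\varepsilon\le w\le b_\varepsilon,\quad|\nabla w|\le1/\varepsilon,\qquad\text{where }a_\varepsilon=o(\varepsilon),\ b_\varepsilon\to\infty .\tag{2.1}$$

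A *design* is a nonnegative function with $|\nabla w|\le1/\varepsilon$. A maximum of designs is a design. Functions of $H^2_0(\Omega)$ are extended by zero, and $\mathcal E_w(\phi)=\mathcal E_w(\phi,\phi)$. If $w>0$ in $\overline\Omega$, the compliance is

$$\mathcal C(w,f)=\langle f,y\rangle=\sup_{\phi\ne0}\frac{\langle f,\phi\rangle^2}{\mathcal E_w(\phi)}=\varepsilon\int_\Omega\frac{Q^*(M)}{w^3}\,dx,$$

where the bending moment $M$ of $y$ satisfies $\operatorname{div}\operatorname{div}M=f$.

**LEMMA 1** *The function $\psi(\cdot,t)$ is continuous, subadditive and homogeneous of degree 2/3. Moreover*

$$2\max_{|n|=1}|n\cdot t|^3(m\cdot n)^2\le\psi(m,t)^3\le\frac{2(m\cdot t)^2}{1-\nu^2}+\frac{(m\cdot t^\perp)^2}{1-\nu}.\tag{2.2}$$

*In particular $\psi(m,t)$ is comparable to $|m|^{2/3}$.*

*Proof.* The upper bound is the value of $A^2S$ for the triangular rib $w=(1-|x_2|)_+$, $v=2m^\perp\int_{-\infty}^{x_2}w^3$.

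For the lower bound, consider a line with normal $n$, where $n\cdot t\ne0$. Let $A_0,S_0$ be the integrals of $w$ and $Q^*(\mathcal Mv)/w^3$ on it, and let $U$ be the primitive of $w$ along it. The slope bound gives $w^2\le2\min(U,A_0-U)$, hence $\int w^3\le A_0^2/2$. Since $Q^*(M)\ge(Mn\cdot n)^2$, (1.2) and the Cauchy–Schwarz inequality give $A_0^2S_0\ge2(m\cdot n)^2$. Now we integrate over parallel lines and use Hölder's inequality.

Homogeneity follows by multiplying $v$ by a constant. Next, the dilation $(\lambda w(\cdot/\lambda),v(\cdot/\lambda))$ changes $(A,S)$ into $(\lambda^2A,\lambda^{-4}S)$, so that $\psi=\inf(\frac23A+\frac13S)$. After an arbitrarily small dilation, two ribs have a common period and can be placed side by side. This proves subadditivity, which together with (2.2) implies continuity. □

Fix an open square $R_0\supset\overline\Omega$. Let $\mathcal S_0$ be its division into two triangles, and let $\mathcal S_j$ be the $j$-th midpoint refinement, with mesh size $h_j$. We denote by $I_j$ the piecewise affine interpolation on $\mathcal S_j$ and by $I_j^*$ its adjoint, which lumps a measure at the vertices.

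**LEMMA 2** *We have $0<\mathcal B(f)<\infty$. Moreover, given $\eta>0$ and a convex polygon $\Pi\subset\Omega$, there is $N\ge1$ such that for arbitrarily small $h$ the following holds. There exist a triangulation $\mathcal T$ of $R_0$, with at most $Nh^{-2}$ triangles of diameter at most $h$ and whose edges cover $\partial\Pi$, and a grillage $G$ on its edges which carries $I^*f$ and satisfies $\Psi(G)\le\mathcal B(f)+\eta$. Here $I$ is the interpolation on $\mathcal T$.*

*Proof.* For an edge $e$ of $\mathcal S_j$, let $N_e$ be the nodal basis function of $\mathcal S_{j+1}$ at its midpoint. The measure $(I_{j+1}^*-I_j^*)g$ consists of forces $\langle g,N_e\rangle$ at the midpoints, each balanced by two half forces at the ends of $e$. So it is carried by a grillage $G_j(g)$ of simply supported beams, and

$$\Psi(G_j(g))\le Ch_j^{5/3}\sum_e|\langle g,N_e\rangle|^{2/3}\le Ch_j\|g\|^{2/3}.\tag{2.3}$$

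The vertices of $\mathcal S_0$ lie outside $\overline\Omega$, so $\sum_{j<l}G_j(g)$ carries $I_l^*g$. Therefore $\mathcal B(f)<\infty$.

Let $G_k,g_k$ be as in the definition of $\mathcal B(f)$. Take a continuous piecewise affine $z$, compactly supported in $\Omega$, with $\langle f,z\rangle=2$. For large $k$, all small translates $z'$ of $z$ satisfy $\langle g_k,z'\rangle\ge1$. For almost every translate, (1.3) gives $1\le C\sum|m|$, the sum being over the crossings of $G_k$ with the creases of $z'$. Hence $1\le C\sum|m|^{2/3}$. Integrating over the translations we get $1\le C\Psi(G_k)$, so $\mathcal B(f)>0$.

Since $\|g_k\|\le\|f\|$, the mass of $g_k$ outside $\Omega$ tends to zero, and atoms outside $\overline\Omega$ may be dropped. By (2.3) and dominated convergence, $\sum_j\Psi(G_j(f-g_k))\to0$. Thus there are $g$ and a grillage $G'$ in $R_0$ carrying it such that, for every $l$, the grillage $G'+\sum_{j<l}G_j(f-g)$ has cost at most $\mathcal B(f)+\eta/2$. It carries $g+I_l^*(f-g)$.

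Fix finitely many lines that contain the segments of $G'$ and the sides of $\Pi$, and whose intersections include the vertices of $G'$. Cut $\mathcal S_l$ by these lines and triangulate the pieces without new vertices. This defines $\mathcal T$, with $h=h_l$.

The load that remains to be carried is $(1-I_l^*)(I^*f-g)$. Write $I^*f-g=\sum q_x\delta_{[x]}$. Let $x_1,x_2,x_3$ be the vertices of a triangle of $\mathcal S_l$ containing $x$, and $\lambda_i$ the barycentric coordinates of $x$. Then $q_x(1-I_l^*)\delta_{[x]}$ is carried by three edge paths from $x$ to $x_i$ in this triangle, with moments $-q_x\lambda_i(x_i-\cdot)$. Their total cost is at most $Ch^{5/3}\sum|q_x|^{2/3}\le Ch$, with $C$ independent of $l$. □

The next lemma shows that small triangles can be stiffened cheaply, whatever their shape.

**LEMMA 3** *Let $T$ be a triangle of diameter at most $h$, where $\varepsilon\le h\le1$, and let $I_T$ be the affine interpolation at its vertices. There is a design $w_T\le1$, supported within distance $\varepsilon$ of $T$, such that*

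$$W(w_T)\le Ch^{9/4},\qquad\|\phi-I_T\phi\|_{L^\infty(T)}\le Ch^{1/4}\mathcal E_{w_T}(\phi)^{1/2}\quad\forall\phi\in H^2(R^2),$$

*with an absolute constant $C$.*

*Proof.* The edges of the $j$-th midpoint refinement of $T$ form a set $\Sigma_j$ made of $3\cdot2^j$ segments of length at most $h$. Put $L_j=2^{-j}h$, $H_j=L_j^{5/8}$ and

$$w_T=\sup_j\big(H_j-\operatorname{dist}(\cdot,\Sigma_j)/\varepsilon\big)_+ .$$

Then $W(w_T)\le C\sum2^jhH_j^2\le Ch^{9/4}$.

An edge of level $j$ and length $L\le L_j$ is the axis of a rectangle of half width $\omega=\min(L,\varepsilon H_j/2)$ on which $w_T\ge H_j/2$. We rescale this rectangle to a square and use the embedding of $H^2$ in the continuous functions. The square of the second difference of $\phi$ on the edge is then at most

$$C\frac{L^3}\omega\,\frac\varepsilon{H_j^3}\,\mathcal E_{w_T}(\phi)\le C\big(L_j^{1/2}+\varepsilon L_j^{1/8}\big)\mathcal E_{w_T}(\phi).$$

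These second differences bound the uniform distance between consecutive interpolants of $\phi$. Summing over $j$ concludes the proof. □

We also need to stiffen a neighbourhood of the boundary. For small $d$, inscribe in $\Omega$ a polygon with at most $C/d$ sides that cut off arcs of length at most $d/2$. Shrink it about a fixed point of $\Omega$ by the factor $1-d/(2\operatorname{diam}\Omega)$, and call the resulting open polygon $\Pi_d$. Then $\overline\Pi_d\subset\Omega$, $|\Omega\setminus\Pi_d|\ge d/C$, and $\Omega$ lies within distance $d$ of $\Pi_d$.

Hence $\Omega\setminus\Pi_d$ is covered by at most $C/d$ equilateral *rim triangles* of side $10d$, each erected outwards on the line through a side of $\Pi_d$. A rim triangle $T$ contains a disc of radius $d$ outside $\Omega$, so

$$\|\phi\|_{L^\infty(T)}\le C\|\phi-I_T\phi\|_{L^\infty(T)}\qquad\forall\phi\in H_0^2(\Omega).\tag{2.4}$$

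## 3. Lower bound for the weight

We will represent the bending moments by potentials $v$, whose limits vary only by jumps. These jumps form the grillage. Put

$$\Delta v(x,x')=(v(x')-v(x))\cdot\frac{x'-x}{|x'-x|}.$$

**LEMMA 4** *Let $v$ be measurable on a disc $B$ of radius $\ell$. Let $\lambda=p\,dx+p'\mathcal H^1|_F$ be a nonnegative measure, with $F$ countably rectifiable. Suppose that for almost all $x,x'\in B$*

$$|\Delta v(x,x')|^{2/3}\le\int_\sigma p\,ds+\sum_{\sigma\cap F}p',$$

*where $\sigma$ is the chord of the concentric disc $2B$ through $x,x'$. Then for some rigid motion $r$*

$$\int_B|v-r|^{2/3}dx\le C\ell\,\lambda(2B).\tag{3.1}$$

*Proof.* We may take $\ell=1$. The line through two random points of $B$ has a bounded density with respect to the invariant measure on lines. Thus $\iint|\Delta v|^{2/3}\le C\lambda(2B)$.

By averaging, choose $z_1,z_2,z_3$ near the vertices of a fixed triangle in $B$ so that all the quantities $\int_B|\Delta v(x,z_i)|^{2/3}dx$ and $|\Delta v(z_i,z_k)|^{2/3}$ are at most $C\lambda(2B)$. A triangle is infinitesimally rigid. So, after subtracting a rigid motion, $|v(z_i)|^{2/3}\le C\lambda(2B)$. The vectors $x-z_i$ span $R^2$ uniformly in $x$, hence

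$$|v(x)|\le C\sum_i\big(|\Delta v(x,z_i)|+|v(z_i)|\big),$$

and (3.1) follows. □

As in Chambolle and Crismale [7], such an inequality yields compactness through piecewise rigid approximation. Take a grid of squares $T$ of side $\ell$ and centres $x_T$. Let $P_\ell v$ be equal on $T$ to the rigid motion $r_T$ given by (3.1) for $B(x_T,2\ell)$. For $\Omega'\Subset\Omega$, small $\ell$, and squares $T,T'$ with a common side, we obtain

$$\int_{\Omega'}|v-P_\ell v|^{2/3}\le C\ell\lambda(\Omega),\qquad\ell\max_T|r_T-r_{T'}|^{2/3}\le C\lambda(B(x_T,5\ell)).\tag{3.2}$$

Suppose that, for each fixed $\ell$, the functions $v_k$ satisfy (3.1) for large $k$, with measures of bounded mass. By (3.2) they are relatively compact in $L^{2/3}_{loc}$ modulo rigid motions. In particular, if they converge in measure, they converge in $L^{2/3}_{loc}$.

To a positive design $w$ and a moment field $M$ we associate the measure

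$$\mu_\varepsilon=p_\varepsilon\,dx,\qquad p_\varepsilon=\frac{2w}{3\varepsilon}+\frac{\varepsilon Q^*(M)}{3w^3}.$$

Let $\sigma$ be a segment on which $\varepsilon w\le\Lambda|\sigma|$. The slope bound gives $\max_\sigma w^2\le C_\Lambda\int_\sigma w/\varepsilon$, and the Cauchy–Schwarz inequality then gives

$$\Big(\int_\sigma|M|\,ds\Big)^{2/3}\le C_\Lambda\int_\sigma p_\varepsilon\,ds.\tag{3.3}$$

If $B$ has radius $\ell$, comparing $w$ with its mean shows that

$$\varepsilon w\le4\ell+\varepsilon^2\ell^{-2}\mu_\varepsilon(2B)\quad\text{on }2B.\tag{3.4}$$

So, when $M=\mathcal Mv$ and $\varepsilon^2\mu_\varepsilon(2B)\le\Lambda\ell^3$, inequality (3.1) holds with $\lambda=C_\Lambda\mu_\varepsilon$.

**LEMMA 5** *Put $R_s=(-s,s)^2$ for $s>0$. Let $w_\varepsilon$ be positive designs on $R_1$, and let $v_\varepsilon\in H^1(R_1)$ converge in measure to $v_0=m^\perp\chi_{\{x_2>0\}}$ as $\varepsilon\to0$. Then the measures associated to $(w_\varepsilon,\mathcal Mv_\varepsilon)$ satisfy*

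$$\liminf\mu_\varepsilon(R_1)\ge2\psi(m,(1,0)).$$

*Proof.* We may assume that $\mu_\varepsilon(R_1)$ is bounded. Then $v_\varepsilon\to v_0$ in $L^{2/3}_{loc}$. Fix a small $\eta>0$. The weak type inequality for the maximal function gives $s=s_\varepsilon\in(1-2\eta,1-\eta)$ such that

$$\mu_\varepsilon\{\operatorname{dist}(x,\partial R_s)\le\ell\}\le C\ell\qquad\forall\ell>0.\tag{3.5}$$

In this proof $C$ may depend on $\eta$.

Fix $\ell_0<\eta/2$ and put $\ell_i=2^{-i}\ell_0$ for $0\le i\le n$, where $\varepsilon\le\ell_n<2\varepsilon$. For $x\in\partial R_s$ let $\vartheta_i(x)=\mu_\varepsilon(B(x,2\ell_i))/\ell_i$. From (3.5) we get

$$\vartheta_i\le C,\qquad\int_{\partial R_s}\vartheta_i\,d\mathcal H^1\le C\ell_i .$$

Thus (3.1) applies on each $B(x,\ell_i)$, and the rigid motions of two consecutive discs differ by at most $C\vartheta_i^{3/2}$ on the smaller one. On the last disc $w_\varepsilon\le C$ by (3.4). So the classical Korn–Poincaré inequality bounds the mean square distance there from $v_\varepsilon$ to a rigid motion by $C\vartheta_n$. Adding these estimates,

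$$\Big(\varepsilon^{-2}\!\int_{B(x,\varepsilon)}\!|v_\varepsilon-v_0|^2\Big)^{1/2}\le C\sum_i\vartheta_i(x)^{1/2}+C\Big(\ell_0^{-2}\!\int_{B(x,\ell_0)}\!|v_\varepsilon-v_0|^{2/3}\Big)^{3/2}+C\chi_{\{|x_2|<\ell_0\}} .$$

The norm of the right side in $L^2(\partial R_s)$ is at most $C\ell_0^{1/2}+o(1)$, and $\ell_0$ is arbitrary. Therefore, on the layer $U=R_s\setminus R_{s-\eta\varepsilon}$,

$$\varepsilon^{-1}\int_U|v_\varepsilon-v_0|^2dx\to0.\tag{3.6}$$

Let $v^*$ be the mollification of $v_0$ at scale $\varepsilon$. Put $\tilde v=v^*+\chi(v_\varepsilon-v^*)$, where $\chi=1$ in $R_{s-\eta\varepsilon}$, $\chi=0$ outside $R_s$ and $|\nabla\chi|\le1/(\eta\varepsilon)$. The least design on $R^2$ which equals $w_\varepsilon$ on $R_s$ vanishes at distance $C\varepsilon$ from $R_s$ and does not exceed $w_\varepsilon$. Let $\tilde w$ be the maximum of this design and $(2\eta-\operatorname{dist}(\cdot,\partial R_s)/\varepsilon)_+$.

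The weight added is at most $40\eta^2$. Since $\tilde w\ge\max(\eta,w_\varepsilon)$ on $U$, (3.5) and (3.6) imply $\varepsilon\int_UQ^*(\mathcal M\tilde v)/\tilde w^3\to0$. Now we extend $\tilde v$ with period $2s$ in $x_1$, replace $\tilde w$ by the maximum of its translates, and dilate the variable by $1/\varepsilon$. The result is a rib, so

$$2s\,\psi(m,(1,0))\le\mu_\varepsilon(R_1)+40\eta^2+o(1).$$

It remains to let $\eta\to0$. □

A measure is *rectifiable* if it has the form $A\,\mathcal H^1|_F$ with $F$ countably rectifiable. We denote by $\alpha^r$ the largest rectifiable measure below $\alpha|_\Omega$.

**THEOREM 1** *Let $\varepsilon\to0$ and let $w_\varepsilon$ be designs, positive in $\overline\Omega$. Suppose that $\varepsilon^{-1}w_\varepsilon\,dx\to\alpha$ weakly\* in $M(\overline\Omega)$ and that $\limsup\mathcal C(w_\varepsilon,f)\le C_0<\infty$. Then*

$$\|\alpha^r\|^2\,C_0\ge\mathcal B(f)^3 .$$

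*Proof.* In Steps 1–4 we assume that $f=\sum q_i\delta_{[x_i]}$ is a finite sum. Let $M_\varepsilon$ be the bending moments. We may suppose that the associated measures $\mu_\varepsilon$ converge weakly* to some $\mu$.

*Step 1. Potentials.* Draw disjoint half lines from the points $x_i$, and let $\Gamma_0$ be their union in $\Omega$. Put

$$v^0=\frac1{2\pi}\sum_iq_i\arg(x-x_i)\,(x-x_i)^\perp,$$

with the arguments cut along $\Gamma_0$. Outside the cuts, $\mathcal Mv^0$ equals

$$M_0=\sum_i\frac{q_i}{2\pi}\frac{(x-x_i)\otimes(x-x_i)}{|x-x_i|^2},$$

and $\operatorname{div}\operatorname{div}M_0=f$. On each cut the jump $[v^0]$ is a rigid motion. By Saint-Venant's theorem, $M_\varepsilon-M_0=\mathcal Mv_\varepsilon$ with $v_\varepsilon\in H^1_{loc}(\Omega)$. Thus $V_\varepsilon=v_\varepsilon+v^0$ satisfies $\mathcal MV_\varepsilon=M_\varepsilon$ outside $\Gamma_0$.

For fixed $\ell$ and small $\varepsilon$, Lemma 4 applies to $V_\varepsilon$ with the measure $C(\mu_\varepsilon+\mathcal H^1|_{\Gamma_0})$. After subtracting rigid motions and taking a subsequence, $V_\varepsilon\to V$ in $L^{2/3}_{loc}$ and almost everywhere.

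*Step 2. Structure of $V$.* Fix a direction $\xi$ and an open set $U\subset\Omega$. On almost every line $\sigma$ of direction $\xi$, we have $V_\varepsilon\to V$ a.e. and $\liminf\int_{\sigma\cap U}p_\varepsilon<\infty$. Along a subsequence realizing this lower limit, let $\tau$ be a weak* limit of $p_\varepsilon\,ds$ on $\sigma\cap U$, to which we add the counting measure of $\sigma\cap\Gamma_0\cap U$. By (3.3), for almost all $x,x'\in\sigma$ with $[x,x']\subset U$,

$$|\Delta V(x,x')|\le C\tau([x,x'])^{3/2}.$$

So $V\cdot\xi$ has bounded variation on $\sigma\cap U$, and its derivative has density at most $C\tau(\{x\})^{1/2}$ with respect to $\tau$. Hence this derivative is purely atomic, with $\sum|\text{jump}|^{2/3}\le C\|\tau\|$. By Fatou's lemma, the integral of this sum over the lines is at most $C(\mu+\mathcal H^1|_{\Gamma_0})(\overline U)$. By regularity of measures the bound holds with $U$ in place of $\overline U$, and then for all Borel sets. Since $\min(1,s)\le s^{2/3}$, $V$ belongs to the space $GBD(\Omega)$ of Dal Maso [10].

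We use three properties of functions in this space [10, Theorems 5.2, 6.2 and 8.1].

- They have one-sided approximate limits at $\mathcal H^1$-almost every point of any $C^1$ curve.
- The approximate jump set $J_V$ is countably rectifiable.
- For every $\xi$, on almost every line of direction $\xi$, the jumps of $V\cdot\xi$ occur at points of $J_V$ and are equal to $\pm[V]\cdot\xi$.

Averaging our bound over $\xi$, we find that

$$\lambda=|[V]|^{2/3}\mathcal H^1|_{J_V}+\mathcal H^1|_{\Gamma_0}$$

is a finite measure. By Lemma 4, $V$ satisfies (3.1) and (3.2) with this $\lambda$.

*Step 3. Blow-up.* We follow the method of Fonseca and Müller [13]. At $\lambda$-almost every $x$ there is a tangent direction $t$, and the blow-ups of $\lambda$, $\mu$ and $\mu^r$ converge to multiples of the length measure on the tangent line; see [1, Chapter 2]. The multiple is positive for $\lambda$, and is the same number $\sigma(x)$ for $\mu$ and $\mu^r$. Also $V(x+\rho\,\cdot)$ converges in measure, hence in $L^{2/3}_{loc}$, to a function that is constant on each side of this line. We denote by $V_x$ this function, centred at $x$.

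Define $m(x)$ by $m(x)^\perp=[V](x)-[v^0](x)$. Near a point $x$ of a cut, we subtract the rigid motion $[v^0]$ from $V_\varepsilon$ on the positive side, which gives an $H^1$ potential of $M_\varepsilon$. Rescaling by $\rho$ replaces $\varepsilon$ by $\varepsilon/\rho$ and divides $\mu_\varepsilon$ by $\rho$. Lemma 5, applied to a diagonal sequence with $\rho\to0$ and $\varepsilon/\rho\to0$, gives

$$\psi(m(x),t)\le\sigma(x).\tag{3.7}$$

*Step 4. A finite grillage.* Let $\Omega'\Subset\Omega$ be a homothetic copy of $\Omega$ containing the $x_i$, with $\lambda(\partial\Omega')=0$, and let $\eta>0$ be small. Denote by $D(x,s)$ the open square with vertices $x\pm st$, $x\pm st^\perp$. By Step 3, for $\lambda$-almost every $x\in\Omega'$, all small closed discs $B=\overline B(x,\rho)$ have the following properties.

1. $\lambda(B\setminus D(x,(1-\eta)\rho))\le2\eta\lambda(B)$.
2. $\int_B|V-V_x|^{2/3}<\eta^2\rho\,\lambda(B)$.
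3. $B\cap\Gamma_0$ is empty or is the tangent diameter. The cost of this diameter, with the moment given by $m^\perp=[V_x]-[v^0]$, is at most $\mu^r(B)+\eta\lambda(B)$.

The last property follows from (3.7) and the continuity of $\psi$. The Vitali–Besicovitch theorem gives finitely many disjoint discs $B_k=\overline B(z_k,\rho_k)\subset\Omega'$ of this kind which cover $\Omega'$ up to $\lambda$-measure $\eta$. For small $\ell$, property 2 also holds for $P_\ell V$. So there is $s_k\in((1-\eta)\rho_k,\rho_k)$ such that $D_k=D(z_k,s_k)$ has no side on a grid line and

$$\int_{\partial D_k}|P_\ell V-V_{z_k}|^{2/3}d\mathcal H^1\le C\eta\lambda(B_k).$$

Let $\tilde V=V_{z_k}$ in $D_k$ and $\tilde V=P_\ell V$ elsewhere. This field is rigid on each piece of a finite polygonal partition, so $m^\perp=[\tilde V]-[v^0]$ defines a grillage $G$. Applying (1.2) to $\tilde V$ and to $v^0$, we see that $G$ satisfies (1.3) with load $f$ for all $\phi$ supported in $\Omega'$.

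The diagonals of the $D_k$ cost at most $\|\mu^r\|+C\eta$, and their boundaries at most $C\eta$. The rest of $G$ lies in the compact set $F=\overline{\Omega'}\setminus\bigcup D(z_k,(1-\eta)\rho_k)$. By (3.2) its cost is at most $C\lambda(F)+o(1)$ as $\ell\to0$, and $\lambda(F)\le C\eta$.

Finally we dilate $G$ so that the image of $\Omega'$ contains $\overline\Omega$. A dilation of ratio $\kappa$ keeps the intensities of the forces and multiplies the cost by $\kappa^{5/3}$. Letting $\eta\to0$ and $\Omega'\uparrow\Omega$ we get

$$\mathcal B(f)\le\|\mu^r\|\le\tfrac23\|\alpha^r\|+\tfrac13C_0 .$$

Replacing $(w_\varepsilon,\varepsilon)$ by $(sw_\varepsilon,\varepsilon/s)$ changes $(\alpha,C_0)$ into $(s^2\alpha,s^{-4}C_0)$. Optimizing over $s$ proves the theorem for finite sums.

*Step 5. General loads.* Put $g_j=(I_j^*f)|_\Omega$, and let $w'_\varepsilon$ be the maximum of $w_\varepsilon$ and the designs $w_T$, $T\in\mathcal S_j$. By Lemma 3 the weight added is at most $Ch_j^{1/4}$, and

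$$\mathcal C(w'_\varepsilon,g_j)^{1/2}\le\mathcal C(w_\varepsilon,f)^{1/2}+Ch_j^{1/4}\|f\|.$$

Therefore $\limsup_j\mathcal B(g_j)^3\le\|\alpha^r\|^2C_0$. Since $g_j\to f$ weakly* and $\|g_j\|\le\|f\|$, a diagonal argument gives $\mathcal B(f)\le\liminf\mathcal B(g_j)$. □

## 4. Plates with a prescribed deflection

Fix $Y\in C_c^\infty(\Omega)$ and $\beta>0$ such that

$$\beta^{-2}\mathcal B(f)<\langle f,Y\rangle,\tag{4.1}$$

and let $\eta>0$ be small. We will build a plate with weight at most $\beta\mathcal B(f)+C\eta$ whose deflection is within $C\eta$ of $Y$. It consists of stiff triangular panels, of ribs which can twist between the panels, and of hinged joints. The load is carried by an almost optimal grillage, while the joints redistribute its work.

The dependence of the constants is important. The letter $C$ denotes constants depending only on $\Omega,\nu,f,Y,\beta$. The constants $C_1,C_2$ may also depend on the choices of Section 4.1, but not on the joints of Section 4.2. Constants $C'$ and terms $o(1)$ may depend on all these choices.

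### 4.1. Ribs and panels

Choose $d$ with $d^{1/4}\le\eta$ and $\operatorname{supp}Y\subset\Pi:=\Pi_d$. Take $\mathcal T$ and $G$ from Lemma 2, with $Nh^{1/4}\le\eta$ and $\|Y-IY\|_\infty\le\eta$.

The vertices in $\overline\Pi$ will be called *nodes*, and the edges contained in $\overline\Pi$ *inner edges*. Each inner edge at a node $x$ is a *terminal* of $x$. If $x\in\partial\Pi$, all the other edges at $x$ together form one more terminal, the *outer* one. Every node has at least three terminals. The moment $m_i$ of a terminal $i$ is the sum of $m_e(x)$ over its edges, oriented away from $x$. By (1.3), $\sum m_i=0$ at each node.

For each node we choose a planar tree whose leaves are its terminals, in cyclic order, and whose other vertices, the *forks*, have degree three. We orient each branch $j$ and let $m_j$ be the sum of the terminal moments on the side of its head. If vectors $P$ are attached to the terminals and forks, then

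$$\sum_im_i\cdot P_i=\sum_jm_j\cdot(P_j^+-P_j^-),\tag{4.2}$$

where $P_j^+$ and $P_j^-$ are the values at the head and the tail of $j$.

A constant moment circulating around a triangle carries no load. Adding such circulations, we can change the terminal moments at any given node by any family with zero sum. Hence, after a small generic perturbation, $\Psi(G)\le\mathcal B(f)+2\eta$ and

$$m_e\cdot t_e^\perp\ne0\text{ on each inner edge, and the moments at each fork span }R^2.\tag{4.3}$$

Put $\rho=\varepsilon^{3/4}$. Let $\Sigma$ be the union of the edges of $\mathcal T$ minus the open discs of radius $\rho$ about the nodes. We write $\phi_\varepsilon=\phi*\zeta_\varepsilon$, where $\zeta_\varepsilon$ is a radial mollifier supported in $B(0,\varepsilon)$.

**LEMMA 6** *For small $\varepsilon$ there is a design $w_1$, bounded independently of $\varepsilon$ and supported within distance $C_1\varepsilon$ of $\Sigma$, such that $W(w_1)\le\beta(\mathcal B(f)+3\eta)$ and, for all $\phi\in H_0^2(\Omega)$,*

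$$\Big|\int_\Sigma m\cdot D^2\phi_\varepsilon\,t\,ds\Big|^2\le\beta^{-2}(\mathcal B(f)+3\eta)\,\mathcal E_{w_1}(\phi),\qquad\int_\Sigma|D^2\phi_\varepsilon|^2ds\le C_1\mathcal E_{w_1}(\phi).$$

*Proof.* Let $\tau>0$ be small. Divide $\Sigma$ into a fixed number of intervals $\sigma$, on each of which $m$ is within $\tau^2$ of a constant $m_\sigma$. By dilation, choose ribs $(w_\sigma,v_\sigma)$ with

$$A\le\beta(\psi(m_\sigma,t)+\tau),\qquad S\le\beta^{-2}(\psi(m_\sigma,t)+\tau).$$

In coordinates along $\sigma$, put $v_\sigma^*=(m_\sigma^\perp\chi_{\{x_2>0\}})*\zeta_1$. Let $\chi_\sigma(x_1)$ be a cutoff supported in $\sigma$, equal to one at distance $\varepsilon$ from its ends. By (1.2) the field

$$M=(m\odot t\,\mathcal H^1|_\Sigma)*\zeta_\varepsilon+\sum_\sigma\mathcal M\big(\chi_\sigma\,(v_\sigma-v_\sigma^*)(\cdot/\varepsilon)\big)$$

satisfies $\int M:D^2\phi\,dx=\int_\Sigma m\cdot D^2\phi_\varepsilon\,t\,ds$. On discs of radius $C_1\varepsilon$ about the ends of the intervals, $\int|M|^2$ is bounded. Outside these discs, $M$ equals $\mathcal M(v_\sigma(\cdot/\varepsilon))$ along $\sigma$, up to an error $O(\tau^2/\varepsilon)$ supported within distance $\varepsilon$ of $\Sigma$.

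Let $w_1$ be the least design that is at least $w_\sigma(\cdot/\varepsilon)$ along each $\sigma$, at least $1$ on these discs, and at least $\tau$ within distance $\varepsilon$ of $\Sigma$. The discs contribute $O(\varepsilon)$ to the weight and to $\varepsilon\int Q^*(M)/w_1^3$. The layer of height $\tau$ has weight $O(\tau)$, and the error term has complementary energy $O(\tau)$. For small $\tau$ we obtain the bound on the weight and, by the Cauchy–Schwarz inequality, the first estimate. The second holds because $w_1\ge\tau$ within distance $\varepsilon$ of $\Sigma$. □

We call *panels* the rim triangles and the triangles of $\mathcal T$ contained in $\overline\Pi$. For a panel $T$ put $T^\rho=\{x\in T:\operatorname{dist}(x,\partial T)\ge4\rho\}$. Let $w_2$ be the maximum of $w_1$ and all the designs $w_{T^\rho}$ of Lemma 3. Then $W(w_2)\le\beta\mathcal B(f)+C\eta$.

The gaps are bridged by a weak layer of stiffness $s_1=\varepsilon\chi^3$. Here $\chi=1$ within distance $C_1\rho$ of the edges of $\mathcal T$ and of the sides of the rim triangles, $\chi=0$ at twice this distance, $0\le\chi\le1$ and $|\nabla\chi|\le1/\rho$. The constant $C_1$ is large, depending on the shapes of the panels.

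### 4.2. Joints

Suppose that for each branch $j$ we are given two independent unit vectors $n_{j1},n_{j2}$. Suppose also that we are given a compact box $\mathcal K$ of positive parameters $K=(K_{jl})$. These data will be chosen in Section 4.3, independently of $\varepsilon$. All the estimates below are uniform in $K\in\mathcal K$.

Near a node $x$ we use the rescaling $\phi\mapsto\rho^{-1}\phi(x+\rho\,\cdot)$, which preserves gradients and $\int|D^2\phi|^2$. The ribs then end at points of the unit circle. Draw the tree of the node inside the unit disc by polygonal arcs, with each leaf at the end of its rib. For an outer terminal, first join the ends of all its ribs by a polygonal tree. Make each branch $j$ contain two straight pieces with oriented tangents $n_{j1}$ and $n_{j2}$. Let $\Theta$ be the $r$-neighbourhood of the drawing, with $r$ small and fixed.

Put $\gamma=1/|\log\varepsilon|$. At the midpoint of each of these straight pieces, in coordinates whose first axis is $n=n_{jl}$, we define the *hinge* $H$ and its enlargement $H'$:

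$$H=\{|x_1|<\gamma/2,\ |x_2|<r\},\qquad H'=\{|x_1|<\gamma/2+\gamma^2,\ |x_2|<r\}.$$

The components of $\Theta\setminus\bigcup\overline{H'}$ are the *bodies*. They are uniformly Lipschitz domains, and each terminal and each fork has its own body.

Define $\tilde s$ near $\Theta$ as follows. Across a hinge, $\tilde s=K_{jl}\gamma/(2r)$ for $|x_1|\le\gamma/2$. Along the bodies, $\tilde s=1/\gamma$. In the transition zones, $\tilde s^{1/3}$ is affine in $x_1$. The stiffness of the joint is

$$s_2=\tilde s\,\big(1-\operatorname{dist}(\cdot,\Theta)/\gamma\big)_+^3 .$$

Returning to the original variables, we define the thickness $w$ by

$$w^3=w_2^3+\varepsilon(s_1+s_2)+(2a_\varepsilon)^3.\tag{4.4}$$

The functions $(\varepsilon s_1)^{1/3}$, $(\varepsilon s_2)^{1/3}$ and $2a_\varepsilon$ tend to zero uniformly, and have slope $o(1/\varepsilon)$ and weight $o(1)$ in $\Omega$. So $w$ is bounded independently of $\varepsilon$, and

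$$w\ge2a_\varepsilon,\qquad|\nabla w|\le(1+o(1))/\varepsilon,\qquad W(w)\le\beta\mathcal B(f)+C\eta.\tag{4.5}$$

Write $\mathcal E=\mathcal E_w$. In the rescaled variables, define the hinge angles and the kink of a branch by

$$\theta_{jl}(\phi)=\frac1{2r}\int_H(\partial_1^2\phi+\nu\,\partial_2^2\phi)\,dx,\qquad k_j(\phi)=\theta_{j1}(\phi)\,n_{j1}+\theta_{j2}(\phi)\,n_{j2}.$$

The integrand is $Q(D^2\phi,n\otimes n)$, and $Q(n\otimes n)=1$. Therefore $K_{jl}\theta_{jl}(\phi)^2\le\int_Hs_2Q(D^2\phi)$, with equality if $D^2\phi$ is a constant multiple of $n\otimes n$ on $H$. It follows that

$$\mathcal E^0(\phi)=\mathcal E(\phi)-\sum_{j,l}K_{jl}\theta_{jl}(\phi)^2$$

is at least the energy of the plate (4.4) without the term $s_2$. In particular it is coercive. We write $|\phi|_0=\mathcal E^0(\phi)^{1/2}$ and $|\phi|_1=\mathcal E(\phi)^{1/2}$, and put

$$\mathcal L(\phi)=\langle f,\phi\rangle-\sum_jm_j\cdot k_j(\phi).$$

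Let $P(\phi)$ denote the mean of $\nabla\phi$ on a body. We collect in a vector $\pi\phi$, belonging to a Euclidean space $X$, the following quantities:

- the values of $\phi$ at the vertices in $\Pi$;
- for each inner edge $e$, the *twist* $P(\phi)\cdot t_e^\perp$ at a chosen one of its two terminals;
- the slopes $P(\phi)$ of the forks.

**LEMMA 7** *For small $\varepsilon$ and all $\phi\in H_0^2(\Omega)$,*

$$\|\phi-I\phi\|_{L^\infty(\Omega)}+\|\phi\|_{L^\infty(\Omega\setminus\Pi)}\le C\eta|\phi|_0,\tag{4.6}$$

$$|\mathcal L(\phi)|\le(\beta^{-2}\mathcal B(f)+C\eta)^{1/2}|\phi|_0+o(1)|\phi|_1,\tag{4.7}$$

$$|\pi\phi|+\|\phi\|_\infty\le C'|\phi|_1.\tag{4.8}$$

*If $\pi\phi=0$, then*

$$|k_j(\phi)|\le C_1|\phi|_0,\qquad|\phi|_1\le C'|\phi|_0.\tag{4.9}$$

*Proof.* By Lemma 3, on each $T^\rho$ the function $\phi$ is within $C\eta|\phi|_0$ of an affine function. Let $x\in T\setminus T^\rho$. Moving towards the incentre of $T$, we find $x',x''\in T^\rho$ at distance $O(\rho)$ from $x$ with $x=2x'-x''$. The three points lie in a disc of radius $O(\rho)$ on which $s_1=\varepsilon$, so

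$$|\phi(x)-2\phi(x')+\phi(x'')|\le C_1\rho\,\varepsilon^{-1/2}|\phi|_0=o(1)|\phi|_0 .$$

Hence $\|\phi-I_T\phi\|_{L^\infty(T)}\le C\eta|\phi|_0$ on every panel. With (2.4) this proves (4.6).

Next consider a hinge, in the rescaled variables, and normalize $|\phi|_1=1$. Then $\int|D^2\phi|^2$ is $O(1/\gamma)$ on $H'$ and $O(\gamma)$ on the two adjacent bodies. Let $P^\pm$ be their slopes. The trace theorem on the bodies and integration in $x_1$ give

$$\frac1{2r}\int_{H'}\partial_1\nabla\phi=P^+-P^-+O(\sqrt\gamma),\qquad\int_{H'}|\nabla\phi-P^-|^2=O(\gamma).$$

Take $\chi(x_2)=\min(1,(r-|x_2|)/\gamma)$. Then

$$\int_{H'}\partial_2\nabla\phi=\int_{H'}(1-\chi)\,\partial_2\nabla\phi-\int_{H'}\chi'\,(\nabla\phi-P^-)=O(\sqrt\gamma).$$

Also $\int_{H'\setminus H}|D^2\phi|=O(\sqrt\gamma)$. Thus $P^+-P^-=\theta n+O(\sqrt\gamma)$. Adding the two hinges of a branch,

$$|k_j(\phi)-(P_j^+(\phi)-P_j^-(\phi))|\le o(1)|\phi|_1.\tag{4.10}$$

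Now let $e$ be an edge leaving a node $x$, and let $i$ be its terminal. The first piece of $e\cap\Sigma$, of length $r\rho/2$, lies well inside the body of $i$. By the trace theorem, the mean of $\nabla\phi_\varepsilon$ on this piece is within $C'\sqrt\gamma\,|\phi|_1$ of $P_i(\phi)$. By Lemma 6, its oscillation there is at most $C_1\sqrt\rho\,|\phi|_0$. So

$$|\nabla\phi_\varepsilon(x+\rho t_e)-P_i(\phi)|\le o(1)|\phi|_1.\tag{4.11}$$

Since $s_1=\varepsilon$ near all the edges, we also have

$$\rho\int_{e\setminus\Sigma}|D^2\phi_\varepsilon|\,ds\le C\rho^{3/2}\varepsilon^{-1}|\phi|_0=C\varepsilon^{1/8}|\phi|_0,\qquad|\phi_\varepsilon-\phi|\le C\varepsilon^{1/2}|\phi|_0\text{ at the vertices}.\tag{4.12}$$

We apply (1.3) to $\phi_\varepsilon$. By (4.12), on the parts of the edges outside $\Sigma$ the moment may be replaced by its value at the node. Using $\sum m_i=0$, (4.11), (4.2) and (4.10), we obtain

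$$\langle f,I\phi\rangle=\int_\Sigma m\cdot D^2\phi_\varepsilon\,t\,ds+\sum_jm_j\cdot k_j(\phi)+o(1)|\phi|_1 .$$

Lemma 6 and (4.6) now give (4.7).

Finally, Lemma 6, (4.11) and (4.12) show that the following statements hold up to errors $C_1|\phi|_0+o(1)|\phi|_1$.

- The two terminals of an inner edge have the same slope.
- The tangential component of this slope is the difference quotient of $\phi$ on the edge.
- An outer terminal has slope zero, because a path in $\Sigma$ joins it to a point outside $\overline\Omega$.

If $\pi\phi=0$, these facts and (4.6) bound the slopes of all terminals and forks. By (4.10), $|k_j(\phi)|\le C_1|\phi|_0+o(1)|\phi|_1$. Since $|\phi|_1^2\le|\phi|_0^2+C'\sum|k_j(\phi)|^2$, (4.9) follows.

For general $\phi$ we have $|k_j(\phi)|\le C'|\phi|_1$. Starting from an outer terminal and moving along branches and inner edges, we bound all the slopes by $C'|\phi|_1$. Starting from $\partial\Pi$, we then bound all the nodal values. With (4.6) this gives (4.8). □

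An element $\xi\in X$ describes a mechanism. Let $z$ be the piecewise affine function with the nodal values given by $\xi$, equal to zero outside $\Pi$. To both terminals of an inner edge $e$ with twist $\omega_e$ we assign the slope $(\partial_{t_e}z)\,t_e+\omega_et_e^\perp$. To the outer terminals we assign slope zero, and to the forks the slopes given by $\xi$. Let $\overline k_j(\xi)$ be the slope at the head of $j$ minus the slope at its tail. This linear map does not depend on the joints.

**LEMMA 8** *1. There is a linear map $Z:X\to H_0^2(\Omega)$, independent of $K$, such that*

$$\pi Z\xi=\xi,\qquad|Z\xi|_0+\sum_j|k_j(Z\xi)-\overline k_j(\xi)|\le o(1)|\xi| .$$

*2. Every vector indexed by the branches and having zero sum is of the form $(m_j\cdot\overline k_j(\xi))_j$ for some $\xi$ with zero nodal values.*

*Proof.* Let $|\xi|=1$ and write $\overline k_j(\xi)=\theta_{j1}n_{j1}+\theta_{j2}n_{j2}$. We define a function $z^\sharp$ on the $2r\rho$-neighbourhood of the union of $\Sigma$ and the drawings.

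Near a drawing, its rescaled Hessian is $\gamma^{-1}\theta_{jl}\,n_{jl}\otimes n_{jl}$ on the slab $|x_1|<\gamma/2$ across each hinge, and zero elsewhere. Its slopes at terminals and forks are the assigned ones. This is possible because the drawing is a tree. The additive constant is fixed so that $z^\sharp=z+O(\rho)$, and so that $z^\sharp=0$ on the outer terminal if there is one. Along an inner edge, $z^\sharp$ is an affine function with the assigned slope, plus a function of arc length which is $O(\rho)$ in $C^2$, is constant near the ends and matches the two terminals. Along the other edges $z^\sharp=0$.

Put $Z\xi=\chi z^\sharp+(1-\chi)(z*\zeta_\rho)$. Here $\chi$ is a smooth cutoff at scale $\rho$, supported in the $2r\rho$-neighbourhood and equal to one on the $3r\rho/2$-neighbourhood. The function $Z\xi$ is affine on the support of each $w_{T^\rho}$, and its Hessian is $O(\rho)$ on the support of $w_1$. Everywhere its Hessian is $O(1/(\gamma\rho))$, and it is supported in a set of area $O(\rho)$. So $s_1$ and the last term of (4.4) contribute $O(\varepsilon\rho^{-1}\gamma^{-2})=o(1)$ to the energy. The contribution of $s_2$ is $\sum K_{jl}\theta_{jl}^2+O(\gamma)$.

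Thus $|Z\xi|_0=o(1)$, $k_j(Z\xi)=\overline k_j(\xi)$ and $\pi Z\xi=\xi+O(\rho)$. Replacing $Z$ by $Z(\pi Z)^{-1}$ proves the first part.

For the second part, let $(\lambda_j)$ be orthogonal to all the vectors $(m_j\cdot\overline k_j(\xi))_j$ with zero nodal values. Varying the slope of a fork gives $\sum\pm\lambda_jm_j=0$ over its three branches, while $\sum\pm m_j=0$ with the same signs. By (4.3) these three $\lambda_j$ are equal. Varying the twist of an inner edge, on which $m_e\cdot t_e^\perp$ is a nonzero constant, shows that the branches at its two terminals have the same $\lambda_j$. The inner edges form a connected graph, so $(\lambda_j)$ is constant. □

### 4.3. Choice of the hinges

**THEOREM 2** *Let $Y\in C_0(\Omega)$ satisfy $\langle f,Y\rangle>0$. For small $\varepsilon$ there exist designs $w_\varepsilon$ satisfying (2.1) whose deflections converge to $Y$ uniformly in $\overline\Omega$, and such that*

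$$\lim_{\varepsilon\to0}W(w_\varepsilon)=\mathcal B(f)^{3/2}\langle f,Y\rangle^{-1/2}.$$

*Proof.* First let $Y,\beta,\eta$ be as at the beginning of this section. For $K\in\mathcal K$ let $y^0\in\ker\pi$ be the solution of

$$\mathcal E^0(y^0,\phi)=\mathcal L(\phi)\qquad\forall\phi\in\ker\pi.\tag{4.13}$$

By (4.7) and (4.9), for small $\varepsilon$,

$$\mathcal L(y^0)=|y^0|_0^2\le\beta^{-2}\mathcal B(f)+C\eta,\qquad|k_j(y^0)|\le C_1 .$$

By Lemma 8 there is $\xi\in X$, with the nodal values of $Y$, such that the numbers $m_j\cdot(k_j(y^0)+\overline k_j(\xi))$ are all equal. We take $\xi$ to be a fixed affine function of $(k_j(y^0))_j$, independent of the joints. Put $\tilde y=y^0+Z\xi$. Then $|k_j(\tilde y)|\le C_2$ and $|\tilde y|_0\le C$. Since $\tilde y=Y$ at the vertices in $\Pi$, (4.6) gives

$$\|\tilde y-Y\|_\infty\le C\eta.\tag{4.14}$$

Moreover $\mathcal L(Z\xi)=o(1)$ by (4.7), so

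$$\sum_jm_j\cdot k_j(\tilde y)=\langle f,\tilde y\rangle-\mathcal L(\tilde y)\ge\langle f,Y\rangle-\beta^{-2}\mathcal B(f)-C\eta .$$

By (4.1) the right side is positive if $\eta$ is small. The terms on the left are equal up to $o(1)$. Consequently, for some $\omega>0$ and all small $\varepsilon$,

$$k_j(\tilde y)\in F_j:=\{k:\ |k|\le C_2,\ m_j\cdot k\ge\omega\}.\tag{4.15}$$

The numbers $C_2$ and $\omega$ do not depend on the joints or on $\mathcal K$. Only the threshold for $\varepsilon$ does.

We can therefore choose the joints now. Take unit vectors $n_{j1},n_{j2}$ with $m_j\cdot n_{jl}>0$, so close to the two directions orthogonal to $m_j$ that $F_j$ lies in the open cone they span. The coordinates of the points of $F_j$ in this basis belong to an interval $[\theta_-,\theta_+]\subset(0,\infty)$. Let

$$\mathcal K=\prod_{j,l}\Big[\frac{m_j\cdot n_{jl}}{\theta_+},\frac{m_j\cdot n_{jl}}{\theta_-}\Big].$$

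For fixed small $\varepsilon$, the map $K\mapsto(m_j\cdot n_{jl}/\theta_{jl}(\tilde y))_{j,l}$ is continuous, and by (4.15) it sends $\mathcal K$ into itself. Brouwer's theorem [12, Section 8.1.4] gives a fixed point. For this $K$,

$$\sum_{j,l}K_{jl}\,\theta_{jl}(\tilde y)\,\theta_{jl}(\phi)=\sum_jm_j\cdot k_j(\phi)\qquad\forall\phi\in H_0^2(\Omega).$$

Using (4.13) with the test function $\phi-Z\pi\phi$, we deduce

$$\mathcal E(\tilde y,\phi)-\langle f,\phi\rangle=\mathcal E^0(\tilde y,\phi)-\mathcal L(\phi)=\mathcal E^0(Z\xi,\phi)+\mathcal E^0(y^0,Z\pi\phi)-\mathcal L(Z\pi\phi).$$

By Lemma 8, (4.7) and (4.8), the right side is $o(1)|\phi|_1$. So the true deflection $y$ of the plate (4.4) satisfies $|y-\tilde y|_1\to0$. From (4.8) and (4.14) we get $\|y-Y\|_\infty\le C\eta+o(1)$. By (4.5), multiplying $w$ by a factor $1-o(1)$ makes it satisfy (2.1), and this multiplies $y$ by $1+o(1)$.

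Finally we let $\eta\to0$ and $\beta^2\downarrow\mathcal B(f)/\langle f,Y\rangle$, and approximate a general $Y$ uniformly by functions of $C_c^\infty(\Omega)$. A diagonal argument, which is allowed because $b_\varepsilon\to\infty$, gives designs whose deflections tend to $Y$ and whose weights have the required upper limit. The lower limit follows from Theorem 1. □

## 5. Convergence analysis

We return to the original variables. Let $\operatorname{sign}f$ be the density of $f$ with respect to $|f|$.

**THEOREM 3** *Let $\Omega$ be bounded and convex, let $f\in M(\Omega)$ be nonzero, and assume (1.1). Then $(P_\delta)$ has a solution for small $\varepsilon$, and*

$$\lim\sqrt{D_0c\delta}\,\min(P_\delta)=\mathcal B(f)^{3/2}\|f\|^{-1/2}.\tag{5.1}$$

*The limit is the same if the constraint $|y_u|\le\delta$ is replaced by the weaker one $\langle f,y_u\rangle\le\delta\|f\|$. Moreover, let $u_\varepsilon$ be admissible for $(P_\delta)$, with $J(u_\varepsilon)/\min(P_\delta)\to1$. Then:*

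1. *Every weak\* limit point in $M(\overline\Omega)$ of $\sqrt{D_0c\delta}\,u_\varepsilon\,dx$ has the form $A\,\mathcal H^1|_F$, with $F\subset\Omega$ countably rectifiable. Its support contains the support of $f$.*
2. *$y_{u_\varepsilon}/\delta\to\operatorname{sign}f$ in $L^1(|f|)$.*

*Proof.* Apply Theorem 2 with $\|Y\|_\infty<1$ and $\langle f,Y\rangle$ arbitrarily close to $\|f\|$. The resulting plates are admissible for small $\varepsilon$. This gives the upper bound in (5.1), and also the existence of a solution by the compactness argument of [6, Theorem 2]. Either constraint implies $\mathcal C(w,f)\le\|f\|$, so Theorem 1 gives the lower bound for both problems.

Now take a subsequence of $u_\varepsilon$ along which the weight measures converge to $\alpha$ and the normalized compliances converge to $C_0\le\|f\|$. By Theorem 1 and (5.1),

$$\mathcal B(f)^3\le\|\alpha^r\|^2C_0\le\|\alpha\|^2\|f\|=\mathcal B(f)^3 .$$

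Hence $\alpha=\alpha^r$ and $C_0=\|f\|$. Since $|y_{u_\varepsilon}|\le\delta$,

$$\int\big|y_{u_\varepsilon}/\delta-\operatorname{sign}f\big|\,d|f|=\|f\|-\langle f,y_{u_\varepsilon}\rangle/\delta\to0 .$$

Lastly, let $B\subset\Omega$ be an open disc with $|f|(B)>0$. Clamping the plate outside $B$ does not increase its compliance. So Theorem 1 and Lemma 2, applied in $B$, give $\alpha(B)>0$. □

The plates of Section 4 are close to mechanisms. The last theorem shows that, for a uniform load, no asymptotically optimal design can avoid this defect.

**THEOREM 4** *Under the hypotheses of Theorem 3, suppose that $f\in L^1(\Omega)$ is bounded below by a positive constant. Let $u_\varepsilon$ be admissible, with $J(u_\varepsilon)/\min(P_\delta)\to1$. Let $y^d_\varepsilon$ be the deflection of the plate $u_\varepsilon$ under the partial load $g=f\chi_{\Omega\setminus\Pi_d}$. Then there is a constant $C$, depending only on $\Omega,\nu,f$, such that for all small $d$*

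$$\liminf_{\varepsilon\to0}\frac{\|y_\varepsilon^d\|_\infty}\delta\ge\frac1{Cd^2}.$$

*Proof.* Consider the maximum of $\varepsilon^2$ and the designs $w_T$ of the rim triangles. By Lemma 3 and (2.4), its weight is at most $Cd^{5/4}+o(1)$ and its compliance under $g$ is at most $Cd^{1/2}\|g\|^2$. Theorem 1 gives $\mathcal B(g)\le Cd\|g\|^{2/3}$. For $0<s<1$ we have $\|f-sg\|+\|sg\|=\|f\|$. Adding grillages and using Lemma 1, we get

$$\mathcal B(f-sg)\ge\mathcal B(f)-\mathcal B(sg)\ge\mathcal B(f)-Cd\,(s\|g\|)^{2/3}.\tag{5.2}$$

Let $w_\varepsilon=u_\varepsilon/(c\varepsilon)$. Since $\mathcal C(w_\varepsilon,g)\le\|g\|\,\|y_\varepsilon^d\|_\infty/\delta$, it is enough to bound from below any finite limit point $C_g$ of $\mathcal C(w_\varepsilon,g)$. Along the corresponding subsequence, part 2 of Theorem 3 gives

$$\mathcal C(w_\varepsilon,f-sg)\to\|f\|-2s\|g\|+s^2C_g .$$

Theorem 1 for the load $f-sg$ and (5.1) yield

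$$\frac{\mathcal B(f)^3}{\|f\|}\big(\|f\|-2s\|g\|+s^2C_g\big)\ge\mathcal B(f-sg)^3 .$$

With (5.2) this implies $2s\|g\|-s^2C_g\le C_3d\,(s\|g\|)^{2/3}$, where $C_3$ depends only on $\Omega,\nu,f$. Since $\|g\|\ge d/C$, for small $d$ we can choose $s<1$ with $s\|g\|=(C_3d)^3$. Then

$$\frac{C_g}{\|g\|}\ge\frac1s\ge\frac1{Cd^2}.\qquad\square$$

**REMARKS 1**

1. For fixed $c$ the optimal weight is of order $\delta^{-1/2}$, while a plate of constant thickness needs a weight of order $\delta^{-1/3}$. Under a uniform load the limiting network of ribs is dense in $\Omega$, so it is not a finite union of beams. In the same case $y_u/\delta\to1$ in measure, although the plate is clamped.

2. Theorems 1 and 2 apply beyond the constraint $|y|\le\delta$. They show that the least asymptotic weight needed to produce a deflection $Y\in C_0(\Omega)$ with $\langle f,Y\rangle>0$ depends on $Y$ only through this work.

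3. The constant in (5.1) is characterized variationally, not in closed form. By (2.2) the triangular rib is optimal for pure bending when $\nu=0$. We do not know whether it is always optimal. Our results concern the Kirchhoff model in the regime (1.1), and they give no rate of convergence.
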